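# Limits of Efficient Graph-Based Segmentation: Boundary Rules and Nested Scales

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks which improvements to the segmentation criterion of Felzenszwalb and Huttenlocher are compatible with an efficient algorithm. Their criterion compares the smallest weight on a boundary with a threshold $Int(C)+k/|C|$. We keep this threshold, with $k$ part of the input, and allow any function of the boundary weights that lies between their minimum and maximum. For every such function other than the minimum, finding a segmentation that is neither too coarse nor too fine is NP-hard, even on planar graphs. For each fixed positive quantile this holds on images with three gray levels. We then return to the original criterion and ask for segmentations that are nested as $k$ varies. These always exist, and on trees they can be found in polynomial time. On 8-bit images with 8-connected pixels, however, finding a nested pair for $k=300$ and $k=150$ is NP-hard.

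**Keywords:** image segmentation, region comparison, hierarchy, planar graph, complexity dichotomy.

## 1 Introduction

The method of Felzenszwalb and Huttenlocher [4] runs in nearly linear time and comes with an exact description of its output. There is evidence for a boundary between every two neighboring regions, and no further subdivision has this property. Such a segmentation is called neither too fine nor too coarse. One would like to keep this guarantee while adding two things.

1. *Tolerance of weak boundary edges.* The method judges a boundary by its lightest edge, so one leak can erase a long contour. The concluding section of [4] raises the possibility of measures that need more than one weak edge to dismiss a boundary.

2. *Consistency across scales.* The parameter $k$ is meant to act as a scale. Yet as it increases, contours can move and the number of regions can grow [8]. The segmentations at different scales ought to be nested.

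It is shown in [4] that one attempt at the first goal, using quantiles, is NP-hard. This leaves open the mean, trimmed means, the second smallest weight and many other measures. It also leaves open planar graphs, where closely related cut problems become easy [17].

We settle the question for all measures that depend on the multiset of boundary weights and lie between its extremes. With the threshold of [4] and $k$ part of the input, **the minimum is the only such measure that admits a polynomial time algorithm**, unless P = NP. This holds on planar graphs. The measure need not be monotone or continuous, and departing from the minimum on a single multiset is enough to make the problem hard.

A small example shows one source of the difficulty. Take a black image containing a long bright stroke and a few faint specks, and measure boundaries by their median. For suitable $k$, a speck is too faint to be a region. It cannot join the background either, since the background would then be too variable to be distinguished from the stroke. The only way to separate anything is to tie the specks to the stroke by thin black strands, while leaving the background large. This is a Steiner tree problem.

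For the second goal we keep the minimum. Nested segmentations satisfying the guarantee always exist. We show that finding them is NP-hard on 8-bit, 8-connected images, for the two values of $k$ used in the experiments of [4].

Section 2 reviews earlier work and Section 3 gives the definitions. Section 4 proves the dichotomy, Section 5 treats quantiles on the pixel grid, and Section 6 treats nested segmentations. The Appendix shows that the quantile problem with $k=0$, the case proved hard in [4], is polynomial on planar graphs.

## 2 Related Work

The closest result is Theorem 4 of [4], a reduction from minimum ratio cut. It uses general graphs, drops the term $k/|C|$, and lets the quantile depend on the instance. Wang and Siskind [17] showed that minimum ratio cuts in planar graphs can be found in polynomial time. Our Appendix is in the same spirit, and explains why planar hardness needs a different argument.

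Other merging criteria have been studied experimentally. Quantiles of boundary weights are used for greedy agglomeration in [5]. Baltaxe, Meer and Lindenbaum [1] replace the threshold of [4] by a hypothesis test, and remark that the "not too coarse" property appears harder to obtain for their variant. We vary the boundary measure and leave the threshold fixed.

The case for nested segmentations is made by Guigues, Cocquerez and Le Men [7]. Hierarchies inspired by [4] were built by Haxhimusa and Kropatsch [11] and by Guimarães et al. [8, 9]. The method of [8] works on a minimum spanning tree of the image. We ask for a hierarchy in which every level has both of the original guarantees.

Our reductions borrow several standard devices. Formulas whose positive and negative occurrences lie on opposite sides of a curve come from Lichtenstein [13], and the splitting of variables is as in Tovey [16]. Encoding a variable by two parallel paths goes back at least to Even, Itai and Shamir [3]. Awarding items of weight one or two to an endpoint of an edge comes from the constraint logic of Hearn and Demaine [12]. Triangles that force vertices to stay together are familiar from matching cuts [2].

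## 3 Graph-Based Segmentation

Let $G=(V,E)$ be a connected graph with non-negative rational edge weights. A *segmentation* is a partition of $V$ into connected sets, called regions. An edge is *cut* if its ends lie in different regions. As in [4], $Int(C)$ is the largest weight in a minimum spanning tree of the subgraph induced by $C$, and is zero when $|C|=1$. At scale $k>0$, the *threshold* of a region is

$$\theta(C)=Int(C)+k/|C| .$$

### 3.1 Boundary Rules

For neighboring regions $A$ and $B$, let $\partial(A,B)$ be the multiset of weights of the edges joining them.

**Definition 1** *A* boundary rule *is a real function $f$ on finite nonempty multisets of non-negative rationals such that $\min X\le f(X)\le\max X$ for all $X$. Neighboring regions $A,B$ are* separated *if*

$$f(\partial(A,B))>\min(\theta(A),\theta(B)).$$

The predicate of [4] is the case $f=\min$. For $0<K\le1$, the *$K$-quantile* is the rule that returns the $\lceil Km\rceil$-th smallest of $m$ weights.

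**Definition 2** *A segmentation is* admissible *(not too fine) if every two neighboring regions are separated. It is* too coarse *if it has an admissible proper refinement. It is* good *if it is admissible and not too coarse.*

The trivial segmentation $\{V\}$ is admissible, so repeated refinement always leads to a good segmentation. Admissibility is preserved when $k$ decreases, and when $f$ is replaced by $\max$. The following is immediate from the definitions.

**Property 1** *If some nontrivial segmentation is admissible, then $\{V\}$ is not good. Otherwise $\{V\}$ is the only good segmentation.*

Thus any algorithm that finds good segmentations also decides whether a nontrivial admissible segmentation exists. Sections 4 and 5 show that this decision is NP-hard.

## 4 The Dichotomy and Its Proof

We first put satisfiability in a convenient form. The incidence graph of a CNF formula joins each clause to its variables.

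**Lemma 1** *Satisfiability is NP-hard for formulas with the following properties.*

*(a) Each clause has at most three literals, on distinct variables. Each variable occurs with both signs, and at most three times in all.*

*(b) The incidence graph is given with a plane drawing and a simple arc whose ends lie in the outer face. The arc meets the drawing exactly at the variables. At each variable, the positive occurrences leave on one side of the arc and the negative occurrences on the other.*

*Proof.* Satisfiability is NP-hard for formulas with at most three literals per clause and a planar incidence graph [13]. Repeatedly eliminate variables that occur with only one sign. Replace each variable having $d$ occurrences by copies $x_1,\dots,x_d$, one per occurrence in cyclic order, and add the clauses $\bar x_i\vee x_{i+1}$, with indices modulo $d$. This preserves satisfiability and planarity, and gives (a).

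Take a straight-line drawing in general position. Draw a polygonal arc from far left to far right that visits the variables in order, avoids the clause vertices, and crosses edges transversally. Variables have degree three, so their edges of equal sign are consecutive. We can therefore reroute the arc in a small disc around each variable so that it separates the signs, adding a bounded number of crossings there.

The number of crossings is polynomial, and we remove them one at a time. Suppose the arc crosses the edge for an occurrence of $\ell$ in a clause $C$. Put a new variable $y$ at the crossing and replace $\ell$ by $y$ in $C$. Place the clause $\bar y\vee\ell$ on the edge, next to $y$ on the side away from $C$. This preserves satisfiability and (a), and the two occurrences of $y$ leave on opposite sides of the arc. ∎

Now fix a rule $f\ne\min$. There is a number $a$ such that $f(X)>a$ for some multiset $X$ with minimum $a$. Call an integer $c\geq 1$ *tolerated* if some such $X$ contains exactly $c$ copies of $a$. The mean and the quantiles tolerate infinitely many integers, while the second smallest weight tolerates only $c=1$. These two situations need different constructions.

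In each construction we fix a tolerated $c$ and a corresponding multiset $X$. Let $Y$ be the multiset of entries of $X$ larger than $a$. It is nonempty because $f(X)\le\max X$. Put

$$b=\max X,\qquad \delta=f(X)-a>0 .$$

All of these are constants depending on $f$. Every edge will have weight at least $a$. We call an edge *weak* if its weight is $a$, and *strong* otherwise.

### 4.1 Rules That Tolerate Many Weak Edges

Suppose $c\ge12$, and fix a constant $\eta>0$. Choose an integer $J$ with $\varepsilon=(b-a)/J\le\eta/2$. Given a formula as in Lemma 1, with variables $x_1,\dots,x_p$ in order along the arc, build a *block* as follows. Edges are weak unless a weight is given.

1. Create vertices $j_0,\dots,j_p$. Join $j_{i-1}$ to $j_i$ by two paths, the *branches* of $x_i$ and $\bar x_i$.

2. On the branch of a literal $\ell$, place a *switch* $s(\ell,Q)$ for each nonempty set $Q$ of clauses containing $\ell$. If $\ell$ lies in two clauses $C,C'$, use the order $\{C\},\{C,C'\},\{C'\}$. Put an ordinary vertex before and after each switch.

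3. For each clause $C$, create a vertex $v_C$ adjacent to every switch $s(\ell,Q)$ with $C\in Q$. Hang from $v_C$ a path, its *tail*, with successive weights $a+\varepsilon,a+2\varepsilon,\dots,b$.

4. For a switch $s=s(\ell,Q)$, let $B(s)$ consist of $s$, the vertices $v_C$ with $C\in Q$, and their tails. Each $v_C$ meets at most six switches, so at most $2+5+5=12$ edges leave $B(s)$, all weak. Add two-edge paths from $s$ to the ordinary vertex preceding it, each with a weak second edge. Choose their number and their first weights so that the weights leaving $B(s)$ form exactly $X$.

5. Hang from $j_0$ a path that doubles the number of vertices.

The block is planar, because the two branches of each variable can be drawn along the two sides of the arc. Form $G$ from $T=\lceil 2b/\varepsilon\rceil$ blocks in a row, joining $j_p$ in each block to $j_0$ in the next by a weak edge. This graph is also planar. Let $n=|V|$ and $k=\varepsilon n$.

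**Lemma 2** *If the formula is satisfiable, then $G$ has a nontrivial segmentation with a region $A$ such that $Int(A)=a$, $k/|A|\le\eta$, and every boundary involves $A$ and equals $X$. If it is unsatisfiable, then no nontrivial segmentation is admissible at scale $k$, even for the rule $\max$.*

*Proof.* Given a satisfying assignment, let each clause select one true literal, and let $Q_\ell$ be the set of clauses selecting $\ell$. In every block, make $B(s(\ell,Q_\ell))$ a region whenever $Q_\ell\neq\emptyset$. These regions are disjoint and pairwise non-adjacent, and they cover all clause vertices and tails.

Let $A$ consist of the remaining vertices. The branch of each false literal is intact, and every other branch has lost at most one switch. Hence $A$ is connected by weak edges. Step 5 gives $|A|\ge n/2$, so $k/|A|\le\eta$. By Step 4 every boundary equals $X$.

Conversely, suppose a nontrivial segmentation is admissible for $\max$, and let $A$ be a region of least threshold. Every region neighboring $A$ is joined to it by some edge heavier than $\theta(A)$. In particular $\theta(A)<b$, so

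$$|A|>k/b\ge 2n/T .$$

Thus $A$ meets at least three blocks. Being connected, it contains a path from $j_0$ to $j_p$ inside some block. Also $Int(A)\geq a$.

We claim that $A$ contains no clause vertex. Suppose it contains $v_C$ and exactly the first $i\ge0$ vertices of its tail. Then $Int(A)\ge a+i\varepsilon$, so $i<J$. The region containing the next tail vertex is joined to $A$ by a single edge, of weight

$$a+(i+1)\varepsilon\le Int(A)+k/|A|=\theta(A).$$

This is a contradiction.

The path through the block therefore visits, for each variable, all the switches on one of its branches. Declare the literal of that branch false. If every literal of some clause $C$ were false, all switches adjacent to $v_C$ in this block would lie in $A$. The region of $v_C$ would then be confined to $v_C$ and its tail, and would be joined to $A$ only by weak edges. This is again a contradiction, so the assignment satisfies the formula. ∎

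### 4.2 Rules That Tolerate Few Weak Edges

Suppose that only finitely many integers are tolerated, and let $c$ be the largest. Take a formula as in Lemma 1. Add edges to its incidence graph to obtain a plane triangulation. Then insert into each face a *spare* vertex joined to the three corners. Call the resulting triangulation $\Gamma$, and call its vertices *nodes*.

Replace each edge $e=uv$ of $\Gamma$ by the following planar gadget.

1. Create a vertex $m_e$. Join it to each of $u$ and $v$ by $c$ paths consisting of two weak edges.

2. For each entry $h$ of $Y$, create a vertex $y$. Join it to $u$ by an edge of weight $h$, and to $v$ by $c+1$ paths consisting of two weak edges.

Fix a rational $\kappa$ with $3\delta/2<\kappa<2\delta$. Let $U$ be the least integer that is at least twice the present number of vertices and satisfies $\kappa U\ge b$. Set $k=\kappa U$.

To give a vertex *mass* $\mu$ means to hang from it a weak path of $\mu U$ new vertices. Give each clause node mass 1. If $e$ represents an occurrence of a literal, give $m_e$ mass 2 when that literal occurs once, and mass 1 when it occurs twice. This completes the planar graph $G$.

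**Lemma 3** *The graph $G$ has a nontrivial segmentation admissible for $f$ at scale $k$ if and only if the formula is satisfiable.*

*Proof.* Consider a region in which every hanging path stays with its point of attachment. If its total mass is $\mu$, its size lies between $\mu U$ and $(\mu+\frac12)U$. By the choice of $\kappa$,

$$\mu\le1\ \Rightarrow\ \theta\ge f(X),\qquad\qquad \mu\ge2\text{ and }Int=a\ \Rightarrow\ \theta<f(X). \tag{1}$$

The first implication includes single vertices, whose threshold is $k\ge b$.

Given a satisfying assignment, make one region for each node. For an occurrence $e$, put $m_e$ with the clause if the literal is true, and with the variable otherwise. For any other edge, put $m_e$ with either end. The interior vertices of the paths in Step 1 go with $m_e$, the new vertices of Step 2 go with $v$, and hanging paths stay attached.

Each region is then connected by weak edges, and every boundary equals $X$. Each variable or clause region has mass at least 2, and no two spare nodes are adjacent. By (1) the segmentation is admissible.

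Conversely, take a nontrivial admissible segmentation. All thresholds are at least $a$, so $f$ exceeds $a$ on every boundary. By the maximality of $c$,

$$\text{every boundary has a strong edge and at most $c$ weak edges.}\tag{2}$$

In particular, the middle vertex of a weak two-edge path cannot be a region by itself, so it lies with one of the ends. Each vertex $y$ of Step 2 must then lie with $v$, since otherwise $c+1$ weak edges would join their regions. By (2), every region contains an end of a strong edge, and hence contains a node. As regions are connected, each vertex in the gadget for $uv$, including its hanging path, lies with $u$ or with $v$.

If $u$ and $v$ lie in different regions, their gadget contributes all of $Y$ to the boundary between these regions. It also contributes at least $c$ weak edges, because it contains $c$ edge-disjoint weak paths from $u$ to $v$. By (2), no second edge of $\Gamma$ joins the same two regions, and their boundary is exactly $X$.

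Suppose a region contains two nodes. Being connected, it contains two adjacent nodes. It must then contain the third corner of each triangle on that edge, or else two edges of $\Gamma$ would join the same pair of regions. Passing from triangle to triangle, it contains all nodes, and the segmentation is trivial. Hence each region has exactly one node.

A hanging path now lies in the same region as its point of attachment, so (1) applies. Spare regions have mass 0, and every variable or clause region neighbors a spare region. Therefore every variable or clause region has mass at least 2.

It follows that each clause receives $m_e$ for at least one of its occurrences. The occurrences of a variable have total mass 4, and giving up one of each sign would cost it at least 3. So the literals received by clauses are consistent, and making them true satisfies the formula. ∎

**Theorem 1** *Fix a boundary rule $f$, and consider finding a good segmentation given a weighted graph and a scale $k$. If $f=\min$, this can be done in $O(|E|\log|E|)$ time. For every other $f$ it is NP-hard, even on planar graphs whose weights come from a finite set depending only on $f$.*

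*Proof.* The first statement is the main result of [4]. Let $f\neq\min$. If finitely many integers are tolerated, apply Lemma 3. Otherwise choose a tolerated $c\ge12$ and apply Lemma 2 with $\eta<\delta$. In the satisfiable case the resulting segmentation is admissible, because $\theta(A)\le a+\eta<f(X)$. Both constructions take polynomial time, and Property 1 completes the proof. ∎

For the usual robust rules, the hardness survives a substantial relaxation of the guarantee.

**Corollary 1** *Let $f$ be the mean or a fixed $K$-quantile, and fix $\alpha\ge1$. Given a planar weighted graph and $k$, it is NP-hard to find a segmentation that is admissible for $\max$ at scale $k$ and not too coarse for $f$ at scale $\alpha k$.*

*Proof.* Let $X$ consist of twelve zeros and enough ones that $f(X)>0$. Apply Lemma 2 with $\alpha\eta<\delta$. If the formula is satisfiable, the second requirement excludes $\{V\}$. If it is not, the first requirement forces $\{V\}$. ∎

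## 5 Results for Grid Graphs

In this section the vertices are the pixels of a rectangular image. The weight of an edge is the absolute difference of the two intensities, with no smoothing.

We use the rectilinear Steiner tree problem. Given terminals in $\mathbb Z^2$ and an integer $L$, it asks whether the terminals can be connected by a tree of $\ell_1$ length at most $L$. It is NP-hard even when all numbers are polynomially bounded [6]. Some optimal tree lies on the grid formed by the horizontal and vertical lines through the terminals [10].

**Theorem 2** *Fix $0<K\le1$. With $k$ part of the input, finding a good segmentation for the $K$-quantile is NP-hard on images with intensities in $\{0,1,2\}$. This holds for both the 4-connected and the 8-connected grid.*

*Proof.* Scale a Steiner instance so that all coordinates are multiples of 4. Let $\Lambda$ be the least multiple of 4 with $K\Lambda>8(L+1)$. Take a rightmost terminal $p$ and add the terminal $q=p+(\Lambda,0)$. This raises the optimal length by exactly $\Lambda$. Indeed, projecting everything to the right of $p$ onto the vertical line through $p$ shortens any tree containing $p$ and $q$ by at least $\Lambda$.

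Map lattice points to pixels by the identity for the 4-connected grid, and by $(x,y)\mapsto(x+y,x-y)$ for the 8-connected grid. In both cases a unit lattice step becomes a step between neighboring pixels. Conversely, every step between neighboring pixels has $\ell_1$ length one in the original coordinates. Put $N=L+\Lambda+1$. The Steiner instance is thus positive exactly when some connected set of at most $N$ pixels contains all the terminals, including $q$.

Let $H$ be the set of pixels representing the lattice points of the segment $pq$. Give $H$ intensity 2, the other terminals intensity 1, and all remaining pixels intensity 0. Choose the image to cover the bounding box of the terminals with a margin, and to have $n\geq 2N+1$ pixels. Set

$$k=2(n-N)-1\ \ge\ n .$$

Suppose the instance is positive. Let $B$ consist of $H$ and the pixels of an optimal tree on the grid of the original terminals, so that $|B|\le N$. Since $B$ traces a tree along lines spaced at least four apart, its complement $A$ is connected. The region $A$ is constant, and $\theta(A)\le k/(n-N)<2$. The boundary has at least $\Lambda$ edges, of which at most $8(L+1)<K\Lambda$ have weight below 2. Its $K$-quantile is therefore 2, and $\{A,B\}$ is admissible.

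Conversely, let $A$ have least threshold in a nontrivial admissible segmentation. Then $\theta(A)<2$, while $k/|A|\ge1$. Hence $Int(A)=0$ and $|A|\ge n-N>N$, so $A$ has intensity 0.

Each component of $V\setminus A$ contains a region neighboring $A$. It therefore has an edge to $A$ of weight greater than $\theta(A)\ge1$, and so it meets $H$. As $H$ is connected, there is only one such component. It has at most $N$ pixels and contains every terminal, so the instance is positive. Property 1 now gives the result. ∎

## 6 Results for Nested Segmentations

From here on $f=\min$. A segmentation is then admissible exactly when every cut edge is heavier than the threshold of at least one of its two regions.

**Definition 3** *A* good hierarchy *is a family $(S_k)_{k>0}$ such that $S_k$ is good at scale $k$, and $S_k$ refines $S_{k'}$ whenever $k\le k'$.*

**Property 2** *Every graph has a good hierarchy. If the graph is a tree, one can be found in polynomial time.*

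*Proof.* Admissibility can change only at scales $k=s(w-I)$, where $1\le s\le|V|$ is an integer, $w$ is a weight, and $I$ is zero or a weight. These values divide $(0,\infty)$ into polynomially many intervals, on each of which the set of admissible segmentations is constant. Start with $\{V\}$ and visit the intervals from right to left. The current segmentation stays admissible as $k$ decreases. In each interval, replace it by an admissible refinement with the largest number of regions. That refinement is good.

On a tree this step can be done by dynamic programming. Label each region with a pair $(I,s)$ as above, requiring that it have at least $s$ vertices and no edge heavier than $I$. A refinement is admissible exactly when labels can be chosen so that each cut edge exceeds $I+k/s$ for one of its two regions.

Root the tree. For each vertex $v$, label, and integer $j$, record the largest number of cut edges in the subtree of $v$, given that the region of $v$ has this label and has $j$ vertices in the subtree. Add the children one at a time. An edge to a child may be kept if it is not already cut, the labels agree, and its weight is at most $I$. In that case the counts add. It may be cut if the child's region has reached its required size and the edge passes the threshold test. Finally, check the size at the root. The tables have polynomial size. ∎

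We now construct images on which a single refinement step is hard. Take a formula satisfying Lemma 1(a). The image is 8-connected, has a background of intensity 0, and contains four kinds of parts.

- A *hub* is a horizontal run of 200 pixels of intensity 100.
- A *pad* is a horizontal run of 20 pixels of intensity 101, lying directly on top of a hub.
- A *wire* is a thin, possibly branching set of more than 150 pixels, connected by edges of weight at most 1. Its connected subsets of constant intensity have at most 100 pixels.
- A *guard* is a single pixel that touches exactly one other part.

A *contact* of weight $w$ is a place where two parts touch through edges of weight $w$. Thus each pad has a contact of weight 1 with its hub. There is one hub for each variable and each clause, and we number the hubs cyclically as $h_1,\dots,h_r$. The other parts are as follows.

1. A wire $W$ has a contact of weight 1 with every hub, and has a guard at weight 3.

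2. Each hub $h_i$ carries a pad $z_i$ with a guard at weight 5. A wire $Z_i$ has a contact of weight 4 with $z_i$ and one of weight 1 with $h_{i+1}$.

3. The hub of a variable $x$ carries a pad $u_x$ with a guard at weight 3. For each literal $\ell\in\{x,\bar x\}$ there are wires $M_\ell$ and $L_\ell$, each with a contact of weight 1 with this hub. The wire $M_\ell$ has contacts of weight 2 with $u_x$ and with $L_\ell$.

4. The hub of a clause $C$ carries a pad $v_C$ with a guard at weight 5. This pad has a contact of weight 4 with $L_\ell$ for each $\ell\in C$.

To draw the image, put the hubs in a row. Let wires leave hubs and pads upward, at positions at least five columns apart, and place guards on pads with the same spacing. Route each wire as a tree, keeping different wires apart except at contacts and crossings. Two wires make contact end to end. They cross by following the two diagonals of a $2\times2$ block, with intensities 100 and 110.

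Keep the intensity constant at each bend, branching and crossing, and separate these places and the wire ends by straight runs of at least 30 pixels. Along the runs, change the intensity in steps of at most one, within $[99,111]$, so as to reach the next required value and avoid long constant stretches. Space the drawing so that every background component has at least ten pixels.

The image has polynomial size. Apart from the listed contacts, different parts touch only at crossings, through edges of weight 10. Edges between a part and the background have weight at least 99.

Let $R$ be the union of the hubs, pads and wires. It is connected by edges of weight at most 1. Let $S_0$ be the segmentation consisting of $R$, the individual guards, and the background components.

**Lemma 4** *The only good segmentation at scale 300 is $S_0$. It is too coarse at scale 150 if and only if the formula is satisfiable.*

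*Proof.* An admissible segmentation never cuts an edge of weight 0. It can cut an edge of weight 1 only next to a constant region with more than $k$ pixels.

At scale 300 such a region must lie in the background, which meets no edge of weight 1. So $S_0$ refines every admissible segmentation. Moreover, $S_0$ is admissible, since $\theta(R)<2$ and the background components have thresholds at most 30. This proves the first statement.

Now let $k=150$, and let $S$ be an admissible proper refinement of $S_0$. Call a hub *detached* if it is a region of $S$ by itself. An edge of weight 1 can be cut only next to a detached hub. Hence no part is split, and some hub is detached because $S\ne S_0$.

Guards have threshold 150. Their edges therefore force the regions of $W$ and of each $u_x$ to have thresholds below 3, and those of each $z_i$ and $v_C$ to have thresholds below 5. A pad alone has threshold 7.5, so no pad is a region by itself.

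Suppose $h_i$ is detached. Then $z_i$ must lie with $Z_i$, in a region of internal difference at least 4. If $h_{i+1}$ were not detached, that region would also contain $h_{i+1}$ and $W$, contrary to the bound for $W$. Going around the cycle, we find that all hubs are detached.

Each pad $u_x$ must now lie with some $M_\ell$, in a region whose threshold is strictly between 2 and 3. Choose one such $\ell$ and declare it false. Either $L_\ell$ lies in the same region, or its contact of weight 2 with $M_\ell$ is cut and its own region has threshold below 2. In both cases the region of $L_\ell$ has threshold below 3.

Each pad $v_C$ must lie with some $L_\ell$, where $\ell\in C$, in a region of threshold above 4. This literal cannot be false, so the formula is satisfied.

Conversely, given a satisfying assignment, divide $R$ into the following regions.

| Region | Threshold at $k=150$ |
|---|---|
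| Each hub | $<1$ |
| $W$, and each $M_\ell$ with $\ell$ true | $<2$ |
| $u_x\cup M_\ell\cup L_\ell$, where $\ell$ is the false literal of $x$ | $<3$ |
| Each $z_i\cup Z_i$ | $<5$ |
| Each component formed by the pads $v_C$ and the true wires $L_\ell$ under their contacts of weight 4 | $<5$ |

The bounds hold because every region other than a hub contains a wire. For the last row this uses the fact that every clause has a true literal.

Every cut edge of weight 1 touches a hub, and every cut edge of weight 2 touches a true $M_\ell$. Those of weight 3 touch $W$ or some $u_x$, and those of weight 4 touch a false $L_\ell$. All other cut edges touching $R$ have weight at least 5. Edges between guards and the background exceed the background thresholds. The refinement is therefore admissible. ∎

**Theorem 3** *For the original rule $f=\min$, on 8-bit gray images with the 8-connected grid and no smoothing, the following hold.*

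*(a) It is NP-hard to find good segmentations at scales 300 and 150 such that the second refines the first. In particular, it is NP-hard to find a good hierarchy.*

*(b) It is NP-complete to decide whether a given admissible segmentation is too coarse at scale 150.*

*Proof.* By Lemma 4, the first segmentation in (a) must be $S_0$, and the second differs from $S_0$ exactly when the formula is satisfiable. For (b), $S_0$ is admissible at scale 150, so the lemma gives hardness. An admissible proper refinement is a certificate that can be checked in polynomial time. ∎

## 7 Summary and Conclusions

Sensitivity to a single weak edge can look like an incidental defect of the method of Felzenszwalb and Huttenlocher. Theorem 1 shows that, unless P = NP, no other boundary rule can be substituted while keeping their threshold, their guarantee and a polynomial running time. Theorem 3 gives a similar explanation for the lack of nesting. A good segmentation can be found in nearly linear time, but testing a given one is intractable, and so is making two of them nested.

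These are worst-case statements, and they leave room for different thresholds or weaker guarantees. Theorems 1 and 2 also let $k$ grow with the input. We do not know whether the full dichotomy holds on pixel grids, or whether the quantile problem remains hard on 8-bit images when $k$ is fixed.

## Appendix: Quantiles on Planar Graphs with $k=0$

Here we drop the size term, so that $\theta(C)=Int(C)$. We use the fact that a maximum cut of a planar graph, with weights of either sign, can be found in polynomial time [14, 15].

**Theorem 4** *When $k=0$, a good segmentation of a planar graph for the $K$-quantile can be found in polynomial time, even if the rational $K\in(0,1]$ is part of the input.*

*Proof.* Replace $K$ by the least fraction that is at least $K$ and has denominator at most $|E|$. This changes no quantile of at most $|E|$ weights. Give an edge score $K-1$ if its weight is zero, and score $K$ otherwise. A boundary has positive $K$-quantile exactly when its total score is positive.

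Starting from $\{V\}$, apply the following moves for as long as possible.

1. Merge two neighboring regions whose boundary has score at most zero.
2. If a region has a cut of positive score, replace it by the connected components of the two sides.

The second move is found by a maximum cut computation. The total score of the cut edges lies in $[-|E|,|E|]$. A merge does not lower it, and a split raises it by at least $1/|E|$. Fewer than $|V|$ merges can occur in succession, so the number of moves is polynomial.

At the end, each region is connected by edges of weight zero, since otherwise it would have a cut of positive score. All thresholds are thus zero. Since no merge applies, the segmentation is admissible.

Suppose it had an admissible proper refinement, with a piece $B$ properly contained in a region $C$. Every boundary between $B$ and another piece of $C$ would have positive score. Summing these scores gives a cut $(B,C\setminus B)$ of positive score, so a split would still be possible. Hence the segmentation is good. ∎
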